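# How Long Can the Tradeoff Between Robustness and Accuracy Last?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting label-preserving perturbations can raise the standard error of the minimum norm interpolant, even in noiseless linear regression. We fix the learning problem and ask how long this harm can last as data accumulate. For inputs with independent sub-Gaussian coordinates and a class of spectra that includes power laws, we prove a conservation law. If the perturbations stay in the closed span of the input distribution, then a weighted average of the ratio of augmented to standard error, taken over all later sample sizes, is asymptotically at most one. This holds for every target, even when the perturbations are chosen adaptively. For Gaussian inputs with eigenvalues $i^{-\alpha}$, we show that the law is sharp in three ways. For rough targets it is the only constraint: every bounded, uniformly continuous ratio profile that obeys it is produced by a single perturbation direction. One direction outside the span can halve the exponent of the learning curve, and no augmentation does worse. With two groups of probabilities $p\le 1-p$ on orthogonal subspaces, the largest ratio that can persist is exactly $((1-p)/p)^{\alpha-1}$.

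## 1. Introduction

Robust training asks a model to fit perturbed copies of its training inputs. This lowers the *robust error*, measured on worst-case perturbations, but can raise the *standard error*, measured on clean inputs. Raghunathan et al. (2020) showed that the conflict appears even in noiseless linear regression with correctly labeled perturbations. They gave an exact formula for the increase on a fixed training set, and observed empirically that the gap shrinks with more data.

Their results leave open how long the tradeoff lasts. When both errors tend to zero, so does their difference, and the informative quantity is their ratio. Raghunathan et al. construct examples where the ratio diverges, but the input distribution in those examples changes with the sample size. On one fixed problem, can robust training stay 10% worse than standard training forever? Can it have a worse scaling law?

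In this work, we answer these questions by comparing the two learning curves as a whole. Each prediction error on a fresh sample uses up part of an interpolant's squared distance to the true parameter. The augmented interpolant is never farther from that parameter than the standard one. Extra error at one sample size must therefore be offset at later ones.

In Section 3 we turn this observation into an inequality with constant one (Theorem 1). It rules out a permanent constant-factor tradeoff and bounds the duration of a temporary one (Corollary 1). We also prove a converse, which characterizes the possible augmented learning curves for rough targets (Theorem 2).

In Section 4 we find two mechanisms that make the tradeoff permanent, and determine the worst case of each. Perturbations that leave the span of the inputs can essentially square the number of samples needed (Theorem 3). Imbalance between groups can sustain a constant factor, which we compute exactly (Theorem 4).

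## 2. Setup

Inputs $x_1,x_2,\dots$ are i.i.d. copies of a vector $x$ in a separable Hilbert space $H$, with labels $y=x^\top\theta^\star$. Let $\Sigma=\mathbb E[xx^\top]$, and let $H_0$ be the closure of its range. Equivalently, $H_0$ is the closed span of the support of $x$. The standard error of $\theta$ is $\|\theta-\theta^\star\|_\Sigma^2$, where $\|w\|_\Sigma^2=w^\top\Sigma w$.

**Augmentation schemes.** Let $(\mathcal F_n)$ be a filtration such that $x_n$ is $\mathcal F_n$-measurable and $x_{n+1}$ is independent of $\mathcal F_n$. A *scheme* is an adapted, increasing sequence of closed subspaces $A_n\ni x_1,\dots,x_n$. Here $A_n$ is the span of the training inputs and all extra points, each of which carries its true label. The extra points may be infinite in number, and may depend on the past and on $\theta^\star$.

The main example comes from consistent perturbation sets $T(x)\ni x$, on which the label is constant. Taking $A_n=\overline{\operatorname{span}}\bigcup_{i\le n}T(x_i)$ gives the minimum norm solution of adversarial training.

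**Estimators.** Let $\Pi_n$ and $\Pi_n'$ project onto the orthogonal complements of $\operatorname{span}(x_1,\dots,x_n)$ and $A_n$. The standard and augmented minimum norm interpolants are $\theta^\star-\Delta_n$ and $\theta^\star-\Delta_n'$, where $\Delta_n=\Pi_n\theta^\star$ and $\Delta_n'=\Pi_n'\theta^\star$. We write

$$L_n=\|\Delta_n\|_\Sigma^2,\qquad L_n'=\|\Delta_n'\|_\Sigma^2,\qquad \rho_n=L_n'/L_n .$$

The squared parameter errors are $a_n=\|\Delta_n\|^2$ and $a_n'=\|\Delta_n'\|^2$. We also set

$$W_n=\Pi_n\Sigma\Pi_n,\qquad \tau_n=\operatorname{tr}W_n,\qquad \nu_n=\|\Pi_nx_{n+1}\|^2 .$$

Thus $\nu_n$ is the squared distance from the next input to the span of the earlier ones, and $\tau_n$ is its conditional mean. Since $\Pi_n\Pi_n'=\Pi_n'$,

$$a_n'\le a_n,\qquad \max(L_n,L_n')\le\|W_n\|\,a_n. \tag{1}$$

**Input distributions.** Our main result uses the following assumption.

**Assumption 1.** *We have $x=\sum_{i\ge1}\sqrt{\lambda_i}\,\xi_ie_i$, with $e_i$ orthonormal and $\lambda_1\ge\lambda_2\ge\dots>0$. The $\xi_i$ are independent, centered, of unit variance and uniformly sub-Gaussian. The tails $\Lambda_n=\sum_{i>n}\lambda_i$ are finite and satisfy $\sup_n\Lambda_n/\Lambda_{2n}<\infty$.*

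The *power-law model* is the case of Gaussian $\xi_i$ and $\lambda_i=i^{-\alpha}$, with $\alpha>1$. We call $u\in H_0$ *rough* if $iu_i^2$ is slowly varying, as when $u_i^2\sim1/(i\log^2i)$. Rough targets have the worst-case rate $L_n=n^{-\alpha+o(1)}$.

**Single directions.** All our constructions use $T(x)=\{x+sv:|s|\le\epsilon\}$, for one fixed $v\perp\theta^\star$ and any $\epsilon>0$. We call $v$ a *consistent direction*. The scheme then amounts to adding one extra point, and

$$\Delta_n'=\Pi_n(\theta^\star-b_nv),\qquad b_n=\frac{v^\top\Pi_n\theta^\star}{v^\top\Pi_nv}. \tag{2}$$

The robust error of the augmented estimator equals $L_n'$. That of the standard estimator is at least $\epsilon^2(v^\top\Delta_n)^2$, which is $n^{-o(1)}$ in the constructions for Theorems 2–4. In each of them, augmentation therefore greatly improves robustness.

## 3. Analysis along the learning curve

### 3.1. A small example

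Let $\theta^\star=(1,0,1)$ and $v=(-1,1,1)$. Present the inputs $e_1,e_2,e_3$ in order, and test each estimator on the input it is about to see. The standard estimator has squared errors $1,0,1$. By (2), the augmented estimator has squared errors $1,\frac14,0$. Augmentation hurts at the second step, but correcting that mistake reveals the third coordinate.

This pattern is general. For any sequence of inputs, put $r_m=x_{m+1}^\top\Delta_m$ and $r_m'=x_{m+1}^\top\Delta_m'$. Whenever $\nu_m>0$,

$$a_m-a_{m+1}=\frac{r_m^2}{\nu_m},\qquad a_m'-a_{m+1}'\ge\frac{r_m'^2}{\nu_m}. \tag{3}$$

The identity is Pythagoras' theorem for the new direction $\Pi_mx_{m+1}$, and is well known (Müller & Schaback, 2009; Liang & Recht, 2021). For the inequality, the augmented span gains at least the vector $\Pi_m'x_{m+1}$. Its inner product with $\Delta_m'$ is $r_m'$, and its squared length is at most $\nu_m$. Both estimators can thus be compared using the same weight $1/\nu_m$.

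### 3.2. A conservation law

**Theorem 1.** *Suppose Assumption 1 holds and $\theta^\star\in H_0$. For every scheme, almost surely as $n\to\infty$,*

$$\sum_{m\ge n}\frac{L_m'}{\tau_m}\;\le\;(1+o(1))\sum_{m\ge n}\frac{L_m}{\tau_m}\;=\;(1+o(1))\,a_n. \tag{4}$$

*In particular, for every $\varepsilon>0$ we have $L_n'\le(1+\varepsilon)L_n$ for infinitely many $n$.*

The proof is in Appendix A. The hypothesis $\theta^\star\in H_0$ is automatic when $\Sigma$ is injective. It also costs nothing when all extra points lie in $H_0$, because projecting $\theta^\star$ onto $H_0$ then changes neither the estimators nor their standard errors.

**Duration of a tradeoff.** In the power-law model $\tau_m\sim c\,m^{1-\alpha}$. The law then compares the tails of $\sum_m m^{\alpha-1}L_m'$ and $\sum_m m^{\alpha-1}L_m$, with the following consequences.

**Corollary 1.** *In the power-law model with $\theta^\star\in H_0$, every scheme satisfies the following almost surely.*

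1. *If $(\theta_i^\star)^2\sim i^{-1-\gamma}$ with $0<\gamma<\alpha$, then for each $k>1$,*
$$(1-k^{-\gamma})\min_{n\le m<kn}\rho_m+k^{-\gamma}\inf_{m\ge kn}\rho_m\le1+o(1).$$
*Moreover, $\limsup_N\frac1{\log N}\sum_{n\le N}\rho_n/n\le1$.*
2. *For any target and any $\beta$, if $L_n=O(n^{-\beta})$ then $L_n'=O(n^{-\beta})$.*

For example, take $\gamma=1$ and $n$ large. If augmentation costs 10% throughout one doubling of the data, it must gain about 10% or more at some later sample size.

**Which curves are possible?** For rough targets, (4) is the only restriction. We measure sample size on the scale

$$t_n=-\log\sum_{i>n}(\theta_i^\star)^2 .$$

**Theorem 2.** *In the power-law model, let $\theta^\star$ be rough. For a bounded, uniformly continuous $g:\mathbb R\to[0,\infty)$, the following are equivalent.*

1. *Some scheme has $\rho_n=g(t_n)+o(1)$ with positive probability.*
2. *$\displaystyle\limsup_{t\to\infty}\int_0^\infty g(t+s)e^{-s}\,ds\le1$.*
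3. *A single consistent direction in $H_0$ has $\rho_n=g(t_n)+o(1)$ almost surely.*

See Appendix C.1 for a proof. One extra point can therefore reproduce any such profile that an adaptive scheme can. Taking $g$ to be a periodic train of narrow spikes makes $\limsup\rho_n$ as large as we like. So a tradeoff must end, but it can return infinitely often.

## 4. Permanent tradeoffs

Theorem 1 rests on two facts: $a_n$ tends to zero, and $\nu_n$ concentrates around a single value. We now determine what happens when either fails.

### 4.1. Perturbations that leave the span

Write $\theta^\star=\theta_0+\theta_\perp$, with $\theta_0\in H_0$ and $\theta_\perp\perp H_0$. The component $\theta_\perp$ affects no clean label, but it helps determine which perturbations are consistent.

**Theorem 3.** *In the power-law model, suppose $\theta_0\neq0$ and $\theta_\perp\ne0$. Each of the following holds almost surely.*

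1. *For a suitable consistent direction, $\rho_n\to\infty$.*
2. *If $\theta_0=e_1$, then for a suitable consistent direction and constants $c,c'>0$,*
$$L_n\sim c\,n^{-2\alpha},\qquad L_n'\sim c'\,n^{-\alpha}/\log^2n .$$
3. *For every scheme, $L_n'=O(\sqrt{L_n})$.*

The proof is in Appendix C.2. Together with Theorem 1, this gives a dichotomy for every target with $\theta_0\ne0$. The largest attainable value of $\liminf\rho_n$ is $1$ if $\theta_\perp=0$, and $\infty$ otherwise.

### 4.2. Imbalanced groups

In the spline example of Raghunathan et al. (2020), augmentation moves error onto rare inputs. We isolate this effect with two groups. Let $z\in\ell^2$ follow the power-law model. In $H=\ell^2\oplus\ell^2$, let $x=(z,0)$ with probability $1-p$ and $x=(0,z)$ with probability $p\in(0,\frac12]$. Here $H_0=H$, so no perturbation leaves the span.

**Theorem 4.** *Let $\kappa=((1-p)/p)^{\alpha-1}$. For every nonzero target and every scheme, $\liminf_n\rho_n\le\kappa$ almost surely. For some target and a single consistent direction, $\rho_n\to\kappa$ almost surely.*

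The proof is in Appendix C.3. For an input from the rare group, $\nu_n$ is asymptotically $\kappa$ times as large as for one from the common group. By (3), the same parameter error then produces $\kappa$ times as much prediction error.

## 5. Related Work

**Effect of augmentation.** The closest work is Raghunathan et al. (2020), whose estimators we study. Khani & Liang (2021) give a related fixed-design analysis of feature removal, including its unequal effect on groups. Invariance is known to help when the input distribution is itself invariant (Elesedy & Zaidi, 2021; Mei et al., 2021). Lawrence et al. (2025) drop that assumption and show that augmentation can hurt when dimension and sample size grow proportionally. Javanmard et al. (2020) and Morisset et al. (2026) compute risks in the proportional regime, and Lin et al. (2022) bound the risk through the augmented spectrum. These results evaluate a given procedure at a given sample size or aspect ratio. Theorems 1 and 2 link different sample sizes, cover all schemes, and assume no symmetry.

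**Persistence of the tradeoff.** Min et al. (2021) study how the error of robust training varies with sample size and adversary strength in specific models. Stutz et al. (2019) argue empirically that on-manifold and off-manifold perturbations affect generalization differently. Theorems 1 and 3 establish a distinction of this kind, with the span in place of the manifold.

**Noiseless learning curves.** Bounds like our bound on $\|W_n\|$ appear in Hinrichs et al. (2021). The asymptotics in Lemma 2 are also of a known type (Bordelon et al., 2020; Cheng & Montanari, 2024), and we prove them to obtain the almost sure form we need. Superconvergence, and saturation at twice the basic rate, are studied by Schaback (2016), Long et al. (2024), Karvonen et al. (2025) and Wenzel (2026). Their direct and inverse theorems are close in spirit to part 2 of Corollary 1. Comparisons of rates cannot, however, exclude a permanent constant-factor loss.

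## 6. Conclusion

Under Assumption 1, consistent perturbations within the span of the inputs cannot inflate the standard error by a fixed factor forever. Leaving the span, or having imbalanced groups, allows permanent harm, and we identified the worst case of each. Our results concern noiseless linear regression with extra data that accumulate over time. We do not know whether the constant one survives for exponentially decaying spectra, or what replaces it for spline features.

## A. The conservation law

Positive constants $c,C$ may change from line to line. They may depend on the distribution and on fixed vectors, but not on $n$ or $i$. Random estimates are asserted almost surely for all large $n$. Each use of (T1)–(T3) below has failure probability summable in $n$, so the Borel–Cantelli lemma applies.

### A.1. Standard tools

**(T1)** (Rudelson & Vershynin, 2013.) Let $\xi$ have coordinates as in Assumption 1, and let $M$ be trace class and independent of $\xi$. With probability at least $1-2n^{-10}$,
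$$|\xi^\top M\xi-\operatorname{tr}M|\le C\|M\|_F\log n .$$
The infinite-dimensional case follows by truncation.

**(T2)** (Koltchinskii & Lounici, 2017.) Take $n$ i.i.d. centered vectors with trace class covariance $S$. Suppose each linear functional has sub-Gaussian norm at most a fixed multiple of its standard deviation. For $t\ge1$, with probability at least $1-e^{-t}$, the sample covariance satisfies
$$\|\hat S-S\|\le C\|S\|(\sqrt\beta+\beta),\qquad \beta=(\operatorname{tr}S/\|S\|+t)/n,$$
where $C$ depends only on that multiple.

**(T3)** (Davidson & Szarek, 2001.) For $N\ge n$, an $N\times n$ standard Gaussian matrix has least singular value at least $\sqrt N-\sqrt n-t$, with probability at least $1-e^{-t^2/2}$.

**(T4)** (Bingham et al., 1987, Chapter 1.) If $\ell$ is slowly varying, then $\ell(m)/\ell(n)\to1$ uniformly for $m/n$ in compact subsets of $(0,\infty)$. For each $\varepsilon>0$ and large $m,n$, this ratio is at most $2\max(m/n,n/m)^\varepsilon$. If $\sum_i\ell(i)/i<\infty$, then $\sum_{i>n}\ell(i)/i$ is slowly varying, and its ratio to $\ell(n)$ tends to infinity.

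### A.2. The residual covariance

Let $X:H\to\mathbb R^n$ have rows $x_1^\top,\dots,x_n^\top$.

**Lemma 1.** *Under Assumption 1, almost surely for large $n$,*
$$\|w\|_\Sigma^2\le\frac2n\|Xw\|^2+\frac{C\Lambda_n}{n}\|w\|^2\quad\text{for all }w\in H. \tag{5}$$
*Moreover, $\|W_n\|\le C\Lambda_n/n\le C\tau_n/n$ and $\nu_n/\tau_n\to1$.*

*Proof.* Fix a small $\delta>0$, and put $k=\lceil\delta n\rceil$ and $s=D\Lambda_n/n$. The vectors $(\Sigma+sI)^{-1/2}x_j$ have covariance $S$ with $\|S\|\le1$ and $\operatorname{tr}S\le k+\Lambda_k/s$. The doubling condition gives $\Lambda_k\le C_\delta\Lambda_n$, so $\operatorname{tr}S\le3\delta n$ for a large constant $D$.

For $\delta$ small enough, (T2) with $t=\delta n$ gives $\|\hat S-S\|\le\frac12$. Hence $\Sigma\preceq X^\top X/n+\frac12(\Sigma+sI)$, which is (5).

Applying (5) on $\ker X$ bounds $\|W_n\|$. We have $\tau_n\ge\Lambda_n$ because $I-\Pi_n$ is a projection of rank at most $n$. Finally, apply (T1) to the coordinates of $x_{n+1}$ and to $M=\Sigma^{1/2}\Pi_n\Sigma^{1/2}$. Here $\operatorname{tr}M=\tau_n$ and $\|M\|_F^2\le\|W_n\|\tau_n\le C\tau_n^2/n$, so $\nu_n/\tau_n\to1$. ∎

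### A.3. Proof of Theorem 1

We prove a more general statement, which does not need independent coordinates.

**Proposition 1.** *Suppose $\theta^\star\in H_0$ and $\mathbb E(x^\top w)^4\le C\|w\|_\Sigma^4$ for all $w$. Let $\sigma_n>0$ be adapted, and suppose that almost surely*
$$\|W_n\|=O(\sigma_n/n),\qquad 1-o(1)\le\nu_n/\sigma_n\le\kappa+o(1).$$
*Then for every scheme, almost surely,*
$$\sum_{m\ge n}\frac{L_m}{\sigma_m}\ge(1-o(1))a_n,\qquad \sum_{m\ge n}\frac{L_m'}{\sigma_m}\le(\kappa+o(1))a_n .$$

*Proof.* The sample is almost surely dense in the support of $x$. Its closed span is therefore $H_0$, and $a_n\to0$. Summing (3) gives
$$\sum_{m\ge n}\frac{r_m^2}{\nu_m}=a_n,\qquad\sum_{m\ge n}\frac{r_m'^2}{\nu_m}\le a_n'\le a_n. \tag{6}$$

Let $Z_m=(r_m'^2-L_m')/\sigma_m$, so that $\mathbb E[Z_m\mid\mathcal F_m]=0$. If $a_m=0$ then $Z_m=0$, and we set $Z_m/a_m=0$. By the moment assumption and (1),
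$$\mathbb E[(Z_m/a_m)^2\mid\mathcal F_m]\le C\|W_m\|^2/\sigma_m^2=O(m^{-2}).$$
A series of martingale differences converges almost surely on the event that its conditional variances are summable. Thus $\sum_mZ_m/a_m$ converges. Since $a_m$ is nonincreasing, summation by parts yields
$$\sup_{N\ge n}\Big|\sum_{m=n}^NZ_m\Big|\le a_n\sup_{N\ge n}\Big|\sum_{m=n}^N\frac{Z_m}{a_m}\Big|=o(1)\,a_n .$$
The same argument applies to $(r_m^2-L_m)/\sigma_m$.

In (6), replace $\nu_m$ by $\sigma_m$ using the assumed bounds. Then replace $r_m^2$ by $L_m$ and $r_m'^2$ by $L_m'$, at a cost of $o(1)a_n$. ∎

By Lemma 1, Proposition 1 applies under Assumption 1 with $\sigma_n=\tau_n$ and $\kappa=1$. Its upper bound, applied to the scheme with no extra points, completes (4).

If $a_n=0$ for some $n$, both errors vanish from then on. Otherwise, having $L_m'>(1+\varepsilon)L_m$ for all large $m$ would contradict (4). This proves Theorem 1. ∎

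## B. Learning curves in the power-law model

**Lemma 2.** *Fix $u,v\in H_0$ with $u_iv_i>0$ for large $i$. Suppose $i^{1+\gamma}u_i^2$ and $i^{1+\gamma}v_i^2$ are slowly varying, where $0\le\gamma<\alpha$. Also fix any nonzero $w\in H_0$. Almost surely:*

1. *$\tau_n\sim c\,n^{1-\alpha}$ and $e_1^\top W_ne_1\sim c'n^{-2\alpha}$.*
2. *$u^\top W_nv\sim c_\gamma\tau_nu_nv_n$, where $c_\gamma>0$ depends only on $\alpha$ and $\gamma$.*
3. *If $\gamma=0$, then $u^\top\Pi_nv\sim\sum_{i>n}u_iv_i$.*
4. *For large $n$, $\;c\,n^{-2\alpha}\le w^\top W_nw\le Cn^{-\alpha}\sum_iw_i^2\min(i/n,n/i)^\alpha$.*

### B.1. Proof of Lemma 2

We work in $H_0$, drop the subscript $n$ from $\Pi$ and $W$, and write $s=i/n$. Note that $\Lambda_n/n\le C\lambda_n$.

**Leaving out a column.** The columns of $X$ are $\sqrt{\lambda_i}\zeta_i$, with independent $\zeta_i\sim N(0,I_n)$. Put $K=XX^\top$ and $R=\Sigma^{1/2}X^\top K^{-1}$. Define $X_i,K_i,R_i$ in the same way with column $i$ set to zero.

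Applying (T3) to the disjoint column blocks $(n,5n]$ and $(5n,9n]$ gives $K\succeq K_i\succeq cn\lambda_nI$ for all $i$. For $z\in\mathbb R^n$, the vector $X_i^\top K_i^{-1}z$ is mapped to $z$ by $X$ and has squared norm $z^\top K_i^{-1}z$. So (5) gives $\|R_i\|^2\le C/n$, and likewise $\|R\|^2\le C/n$.

Let $Q_i=\lambda_n\zeta_i^\top K_i^{-1}\zeta_i$ and $\mu_i=\|R_i\zeta_i\|^2$. The Sherman–Morrison formula gives
$$\Pi e_i=\frac{e_i-\sqrt{\lambda_i}X_i^\top K_i^{-1}\zeta_i}{1+Q_is^{-\alpha}},$$
and therefore
$$\Pi_{ii}=\frac{s^\alpha}{s^\alpha+Q_i},\qquad W_{ii}=\lambda_n(1+\mu_i)\frac{s^\alpha}{(s^\alpha+Q_i)^2}. \tag{7}$$

The matrices $\lambda_nK_i^{-1}$ and $R_i^\top R_i$ are independent of $\zeta_i$ and have norm $O(1/n)$. They differ from $\lambda_nK^{-1}$ and $R^\top R$ by matrices of rank at most four and norm $O(1/n)$. By (T1), uniformly over $i\le n^2$,
$$Q_i=Q+o(1),\qquad\mu_i=\mu+o(1),$$
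where $Q=\lambda_n\operatorname{tr}K^{-1}$ and $\mu=\operatorname{tr}R^\top R$ are bounded.

For $i>n^2$, Gaussian tails give $\|\zeta_i\|^2\le Cn\log i$ simultaneously in $i$. Hence $Q_i+\mu_i\le C\log s$ in this range. These bounds justify dominated convergence in the Riemann sums below.

**Diagonal terms.** Since $\sum_i(1-\Pi_{ii})=n$, every limit point $\bar Q$ of $Q$ satisfies
$$\int_0^\infty\frac{\bar Q}{s^\alpha+\bar Q}\,ds=1 .$$
The integral is proportional to $\bar Q^{1/\alpha}$, so $Q$ converges to the unique solution $\bar Q>0$. It follows that $\tau_n=\sum_i\lambda_i\Pi_{ii}\sim n\lambda_n/\bar Q$.

Let $f$ be the probability density on $(0,\infty)$ proportional to $s^\alpha/(s^\alpha+\bar Q)^2$. From (7) and $\sum_iW_{ii}=\tau_n$, we obtain $W_{ii}\sim(\tau_n/n)f(i/n)$ uniformly over $i\le n^2$. This proves part 1. By (T4), it also gives
$$\sum_iu_iv_iW_{ii}\sim c_\gamma\tau_nu_nv_n,\qquad c_\gamma=\int_0^\infty s^{-1-\gamma}f(s)\,ds<\infty. \tag{8}$$
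Any fixed number of initial terms contributes $O(n^{-2\alpha})$, which is negligible because $\gamma<\alpha$.

By (7), $\Pi_{ii}\le Cs^\alpha$ for $s\le1$, and $1-\Pi_{ii}\le Cs^{-\alpha}(1+\log s)$ for $s>1$. When $\gamma=0$, (T4) therefore gives
$$\sum_iu_iv_i\Pi_{ii}=\sum_{i>n}u_iv_i+O(nu_nv_n)\sim\sum_{i>n}u_iv_i. \tag{9}$$

**Off-diagonal terms.** Let $D_u=\operatorname{diag}(u_i)$ and $M\in\{\Pi,W\}$. Multiplying the columns of $X$ by independent random signs preserves the law of $X$ and conjugates $M$ by those signs. It changes neither the diagonal of $M$ nor $\|D_uMD_v\|_F$. Applying (T1) to the signs gives
$$\Big|u^\top Mv-\sum_iu_iv_iM_{ii}\Big|\le C\|D_uMD_v\|_F\log n .$$

We have $\|\Pi\Sigma^{1/2}\|^2=\|W\|\le C\lambda_n$. Splitting the coordinates at $n$ thus gives
$$\|\Pi D_u\|^2\le C\lambda_n\max_{i\le n}\frac{u_i^2}{\lambda_i}+2\max_{i>n}u_i^2\le n^{-\min(1+\gamma,\alpha)+o(1)}\le n^{1-2\delta}u_n^2$$
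for some $\delta>0$. Using (8) for the pair $(v,v)$,
$$\|D_uWD_v\|_F\le\|W\|^{1/2}\|\Pi D_u\|\Big(\sum_iv_i^2W_{ii}\Big)^{1/2}\le Cn^{-\delta}\tau_nu_nv_n .$$
With (8), this proves part 2. If $\gamma=0$, then $\|D_u\Pi D_v\|_F\le\|\Pi D_u\|\|v\|\le n^{-\delta+o(1)}$, whereas (9) is $n^{-o(1)}$. This proves part 3.

**Arbitrary vectors.** Split $w=w_\le+w_>$ at coordinate $n$. Then
$$\|\Pi w_\le\|_\Sigma\le\|W\|\,\|\Sigma^{-1/2}w_\le\|,\qquad \|\Pi w_>\|_\Sigma\le\|w_>\|_\Sigma+\|R\|\|Xw_>\|\le C\|w_>\|_\Sigma .$$
The last step uses $Xw_>\sim N(0,\|w_>\|_\Sigma^2I_n)$ and (T1). These estimates give the upper bound in part 4.

For the lower bound, write $w-\Pi w=X^\top z$. Let $\Gamma$ have rows $\zeta_i^\top$ and let $\omega$ have entries $w_i/\sqrt{\lambda_i}$, for $n<i\le5n$. Keeping only these coordinates,
$$w^\top Ww\ge\lambda_{5n}^2\|\omega-\Gamma z\|^2\ge cn\lambda_n^2\|z\|^2 .$$
For the second inequality, project onto a deterministic hyperplane orthogonal to $\omega$ and apply (T3). Finally, $\|z\|^2\ge\|X^\top z\|^2/\operatorname{tr}K\ge c/n$, because $X^\top z\to w$ and $\operatorname{tr}K/n\to\operatorname{tr}\Sigma$. ∎

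### B.2. Proof of Corollary 1

For part 1, Lemma 2 gives $L_m/\tau_m\sim c_\gamma m^{-1-\gamma}$. So (4) becomes
$$\gamma\sum_{m\ge n}\rho_mm^{-1-\gamma}\le(1+o(1))n^{-\gamma}.$$
Splitting the sum at $kn$ gives the first claim. For the second, multiply by $n^{\gamma-1}$, sum over $n\le N$, discard the terms with $m>N$, and use $\gamma\sum_{n\le m}n^{\gamma-1}\sim m^\gamma$.

For part 2, (1) and Lemma 1 give $L_n'\le Cn^{-\alpha}a_n$. This suffices if $\beta\le\alpha$. If $\beta>\alpha$, then (4) gives $a_n\le C\sum_{m\ge n}m^{\alpha-1}L_m=O(n^{\alpha-\beta})$. ∎

## C. Constructions with a single direction

### C.1. Proof of Theorem 2

Write $\theta=\theta^\star$ and $G(t)=\int_0^\infty g(t+s)e^{-s}ds$. Then $G$ is bounded and $G'=G-g$. By (T4), $t_{2n}-t_n\to0$. Also $t_n\to\infty$, and
$$\theta_i^2=\int_{t_{i-1}}^{t_i}e^{-s}\,ds. \tag{10}$$
Statement 3 clearly implies statement 1.

**Statement 1 implies statement 2.** Lemma 2 gives $L_m/\tau_m\sim c_0\theta_m^2$. Theorem 1 then forces the deterministic inequality
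$$\sum_{m>n}g(t_m)\theta_m^2\le(1+o(1))e^{-t_n}.$$
By (10) and uniform continuity, the left side is $e^{-t_n}(G(t_n)+o(1))$. Since $G$ is Lipschitz and $t_{n+1}-t_n\to0$, we get $\limsup_tG(t)\le1$.

**Statement 2 implies statement 3.** We look for a direction of the form $v_i=\phi(t_i)\theta_i$. By Lemma 2, formula (2) then subtracts a weighted tail average from $\theta$. The construction is suggested by the classical fact that the identity minus the Cesàro averaging operator is an isometry of $L^2(0,\infty)$ (Brown et al., 1965).

Choose a positive, nonincreasing $C^1$ function $\delta$ on $[0,\infty)$ with $\delta,\delta'\to0$, such that
$$\delta\ge G-1,\qquad \delta(t_{2n})\ge(t_{2n}-t_n)^{1/2}\ \text{ for large }n .$$
This is possible because the positive parts of both lower bounds tend to zero. Put $\eta=1-G+2\delta$ and $h=1+\sqrt g$. Then $\delta\le\eta\le C$ and $\eta'=\eta+g-1+o(1)$. Define
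$$B(t)=\exp\Big(-\int_0^t\frac h\eta\Big),\qquad V(t)=\frac{e^tB(t)^2}{\eta(t)},\qquad\phi(t)=\frac{e^tB(t)h(t)}{\eta(t)} .$$

Direct calculation gives $-B'=\phi e^{-t}$, $\;\phi^2e^{-t}=Vh^2/\eta$ and $\phi B/V=h$. Since $2h+g-1=h^2$, we also have
$$-\frac{V'}V=\frac{2h-\eta+\eta'}{\eta}=\frac{h^2+o(1)}{\eta}.$$
As $h\ge1$ and $\eta$ is bounded, both $B$ and $V$ tend to zero. Hence
$$\int_t^\infty\phi(s) e^{-s}ds=B(t),\qquad\int_t^\infty\phi(s)^2e^{-s}ds\sim V(t). \tag{11}$$

The function $\log h$ is uniformly continuous, and $\log(\phi/h)$ has derivative $O(1/\delta)$. By the choice of $\delta$, the oscillation of $\log\phi$ on $[t_n,t_{2n}]$ tends to zero. So $\phi_n:=\phi(t_n)$ is slowly varying, and (10) and (11) give
$$\sum_{i>n}\phi_i\theta_i^2\sim B(t_n),\qquad\sum_{i>n}\phi_i^2\theta_i^2\sim V(t_n).$$

Set $v_i=\phi_i\theta_i$ for large $i$, and choose the initial coordinates so that $v\perp\theta$. Then $v\in H_0$ is rough. By (2) and part 3 of Lemma 2,
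$$b_n\phi_n\sim\phi_nB(t_n)/V(t_n)=h(t_n). \tag{12}$$
In particular, $b_n\phi_n$ is bounded. Expand $L_n'=(\theta-b_nv)^\top W_n(\theta-b_nv)$ and apply part 2 of Lemma 2 to each term. This gives
$$\rho_n=(1-b_n\phi_n)^2+o(1)=g(t_n)+o(1).\qquad∎$$

### C.2. Proof of Theorem 3

Take any rough $u\in H_0$, and change one coordinate so that $u^\top\theta_0=-\|\theta_\perp\|^2$. Then $v=u+\theta_\perp$ is a consistent direction. Both $\Pi_nv$ and $\Pi_n\theta^\star$ converge to $\theta_\perp$, so $b_n\to1$. Since $\Sigma\theta_\perp=0$,
$$L_n=\theta_0^\top W_n\theta_0,\qquad L_n'=\|\Pi_n(\theta_0-b_nu)\|_\Sigma^2 .$$
Put $F(n)=nu_n^2$. Lemma 2 and the triangle inequality show that
$$L_n=o(n^{-\alpha}F(n))\quad\Longrightarrow\quad L_n'\sim c\,n^{-\alpha}F(n). \tag{13}$$
Part 2 follows by taking $F(n)=1/\log^2n$ for large $n$ and using part 1 of Lemma 2.

For part 1, let $d_i=\theta_{0,i}^2+i^{-2}$. Choose $1\le M_i\uparrow\infty$ with $\sum_iM_i^2d_i<\infty$, and set
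$$F(n)=\sum_iM_id_i\min(i/n,n/i)^{1/M_i}.$$
Then $\sum_nF(n)/n\le2\sum_iM_i^2d_i<\infty$.

Each fixed term of the series is $o(F(n))$, because some later term decays more slowly in $n$. When $n$ changes by a factor of at most $k$, the terms with $i>j$ change by a factor of at most $k^{1/M_j}$. Letting $j\to\infty$ shows that $F$ is slowly varying, so it defines a rough $u$. The same splitting gives, for every $j$,
$$\sum_id_i\min(i/n,n/i)^\alpha\le o(F(n))+F(n)/M_j .$$
By part 4 of Lemma 2, the hypothesis of (13) holds. Hence $\rho_n\to\infty$.

For part 3, (1) and Lemma 1 give $L_n'=O(n^{-\alpha})$, while Lemma 2 gives $L_n\ge cn^{-2\alpha}$. ∎

### C.3. Proof of Theorem 4

The samples in each group form an i.i.d. sequence from the power-law model, and we mark its quantities with a superscript. The group sizes satisfy $n_1\sim(1-p)n$ and $n_2\sim pn$, and
$$\Pi_n=\Pi^{(1)}_{n_1}\oplus\Pi^{(2)}_{n_2},\qquad W_n=(1-p)W^{(1)}_{n_1}\oplus pW^{(2)}_{n_2}.$$

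**Upper bound.** Let $\sigma_n=c((1-p)n)^{1-\alpha}$, with $c$ from part 1 of Lemma 2. The variable $\nu_n$ equals either $\nu^{(1)}_{n_1}$ or $\nu^{(2)}_{n_2}$. By Lemmas 1 and 2, these are asymptotic to $\sigma_n$ and $\kappa\sigma_n$ respectively, and $\|W_n\|=O(\sigma_n/n)$. Also $\mathbb E(x^\top w)^4\le(3/p)\|w\|_\Sigma^4$. Proposition 1 now gives
$$\sum_{m\ge n}L_m'/\sigma_m\le(\kappa+o(1))\sum_{m\ge n}L_m/\sigma_m<\infty .$$
Since $L_m>0$ for large $m$ by Lemma 2, we conclude that $\liminf\rho_n\le\kappa$.

**Attainment.** Let $\theta$ be rough, and take $v$ and $\phi$ from Appendix C.1 for $g\equiv1$, so that $h\equiv2$. Use the target $(\theta,0)$ and the consistent direction $(v,v)$.

The tail sums in part 3 of Lemma 2 are slowly varying, so their values at $n_1$, $n_2$ and $n$ are asymptotically equal. The denominator in (2) is therefore asymptotically doubled, and (12) becomes $b_n\phi_n\to1$.

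Write $\ell_n=n\theta_n^2$. By Lemma 2, there is a constant $c>0$ such that
$$L_n\sim c\,(1-p)\,((1-p)n)^{-\alpha}\ell_n .$$
The first group contributes $((1-b_n\phi_n)^2+o(1))L_n=o(L_n)$ to $L_n'$. With the same $c$, the second contributes
$$p\,b_n^2\,v^\top W^{(2)}_{n_2}v\sim c\,p\,(pn)^{-\alpha}\ell_n .$$
Dividing gives $\rho_n\to((1-p)/p)^{\alpha-1}=\kappa$. ∎
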